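# FedCGD Revisited: A Short Proof of the Collective Gradient Divergence Bound for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), only some devices can upload their models in each epoch. Chen, Yan, Sun, Zhou and Niu bound the resulting deviation from centralized learning by three terms: the collective gradient divergence (CGD) of the scheduled group, a sampling variance, and a local iteration bias. Their proof uses a virtual model for every device, three lemmas and a recursion. We give a proof of a few lines that needs none of these. It follows a single vector, the gradient error of the group, which changes little in one local step. The resulting bound is stronger, since it holds in mean square, allows arbitrary aggregation weights, and has a smaller sampling term. We also give short proofs of the convex and non-convex convergence guarantees. Counterexamples show that the conditions under which we recover the published bound cannot be dropped.

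## I. Introduction

Federated learning (FL) trains a shared model by averaging models that devices update on their own data [2]. Over a wireless network, two difficulties arise together. Firstly, the devices hold differently distributed data. Secondly, the bandwidth allows only a subset of them to upload. The averaged update can therefore point away from the global gradient.

Chen et al. [1] measure this effect by the federal-central (FC) difference $U_j$, the distance between the outcome of the $j$-th epoch and that of a centralized gradient step. Their main theorem [1, Theorem 1], on which the FedCGD scheduler is built, states that

$$
\mathbb E[U_j]\le \frac12\tau(\tau-1)\eta\beta g+\eta\tau\left(\frac{\sigma}{\sqrt{|\Pi^{(j)}|\,b}}+\Delta^{(j)}\right).\tag{1}
$$

Here $\Pi^{(j)}$ is the scheduled group and $\Delta^{(j)}$ is its collective gradient divergence (CGD). The other symbols are defined in Sections III and IV.

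Although (1) concerns the group, its proof in [1] compares each device with a virtual copy of itself. We keep the proof at the level of the group. *The gradient error of the group starts with norm $\Delta^{(j)}$, and each local step moves it by at most $\eta\beta g$ in root mean square.* Summing over the steps and adding the sampling noise gives the theorem. This paper makes three contributions.

(1) A mean-square strengthening of the main theorem is proved from the triangle inequality and the orthogonality of sampling errors. No lemma or auxiliary device model is used.

(2) The convex and non-convex guarantees [1, Proposition 1 and Theorem 2] are given short proofs, the latter with better constants.

(3) The range of validity of the printed inequality is determined. For equal weights, it holds for all instances if and only if $\eta\le1$ or $\beta\ge2$. It can fail for every choice of unequal weights. Our bound has neither restriction.

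Section II reviews earlier analyses, and Section III fixes the model. Section IV contains the results and the complete proof of the main theorem. Section V gives the counterexamples, and Section VI concludes.

## II. Related Work

The comparison of FL with a periodically restarted centralized model comes from Wang et al. [3]. They bound the gap in terms of individual device divergences and turn it into a convex rate. Ref. [1] adapts this framework to scheduled groups. Appendix A follows both papers in summing increments of the reciprocal optimality gap.

Splitting the error of FL into sampling noise, local drift and participation error is standard, see for example [4]. Controlling the drift by a second-moment bound on stochastic gradients is also standard [5], [6]. In [7], arbitrary participation is analyzed through a group-level divergence and the sum of squared weights. That analysis needs no gradient bound, but it solves nested recurrences. Ref. [8] gives a non-convex rate for biased scheduling, with a variance term that decreases in the number of local steps. The form of our sampling term is thus familiar from [7], [8]. These works bound convergence rates rather than the FC difference.

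Apart from [1], the closest argument we know is the analysis of DivFL [9], which we describe from memory. It compares the update of a selected subset with that of all devices. To do so, it bounds how far each local model has travelled and uses smoothness to move the gradients back to the broadcast model. Our estimate (7) is a one-step form of this idea. We claim no new inequality. The simplification comes from applying that one step to a single aggregated vector in the $L^2$ norm. This removes the separate drift bound and treats both moments at once, with no loss in the constants.

Finally, the completed square in Appendix B is a known device for inexact gradient steps, see for example [10, Lemma 2].

## III. System Model

We use the learning model of [1]. Device $v$ has a finite dataset $\mathcal D_v$, and its loss $f_v:\mathbb R^d\to\mathbb R$ is the average of the sample losses $l(\cdot\,;\xi)$ over $\xi\in\mathcal D_v$. The global loss is $F=\mathbb E_v[f_v]$.

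### A. Federated Averaging

Training starts from a fixed $\boldsymbol w^{(0)}$. Epoch $j\in\{1,\dots,J\}$ has three steps, in which we omit $j$ from local quantities.

**1) Model distribution:** Each available device sets $\boldsymbol w_{v,0}=\boldsymbol w^{(j-1)}$.

**2) Local update:** For $t=0,\dots,\tau-1$, device $v$ draws $b$ samples $\xi_{v,t,i}$ and takes a step with learning rate $\eta>0$:

$$
\boldsymbol w_{v,t+1}=\boldsymbol w_{v,t}-\eta\boldsymbol g_{v,t},\qquad 
\boldsymbol g_{v,t}=\frac1b\sum_{i=1}^b\nabla l(\boldsymbol w_{v,t};\xi_{v,t,i}).\tag{2}
$$

**3) Scheduling and aggregation:** A nonempty group $\Pi^{(j)}$ uploads, and the server forms

$$
\boldsymbol w^{(j)}=\sum_{v}\alpha_v\boldsymbol w_{v,\tau}.\tag{3}
$$

Sums over $v$ always run over $\Pi^{(j)}$. The weights are nonnegative and sum to one. In [1] they are proportional to $|\mathcal D_v|$. The effective group size is $n_j=1/\sum_v\alpha_v^2$, which equals $|\Pi^{(j)}|$ exactly when the weights are equal.

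### B. Scheduling Model

Channels and deadlines enter the analysis only through $\Pi^{(j)}$. The group and its weights may depend on the channels, the datasets and all earlier epochs. As in the proofs of [1], they do not depend on the samples drawn in the current epoch.

We write $\mathbb E_j$ for the expectation over these samples, given the past, the group and the weights. This is the expectation meant in (1), whose right side depends on $\boldsymbol w^{(j-1)}$ and $\Pi^{(j)}$.

## IV. Convergence Analysis

We first relate the convex rate to the FC difference, then bound the FC difference, and finally treat non-convex losses. Following [1], define

$$
\boldsymbol v^{(j)}=\boldsymbol w^{(j-1)}-\eta\tau\nabla F(\boldsymbol w^{(j-1)}),\qquad U_j=\|\boldsymbol w^{(j)}-\boldsymbol v^{(j)}\|,\tag{4}
$$

$$
\Delta^{(j)}=\Big\|\sum_v\alpha_v\nabla f_v(\boldsymbol w^{(j-1)})-\nabla F(\boldsymbol w^{(j-1)})\Big\|.
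$$

**Assumption 1.** Every device $v$ satisfies the following.

1. $f_v$ is convex.
2. $f_v$ is $\rho$-Lipschitz.
3. $f_v$ is $\beta$-smooth, that is, $\nabla f_v$ is $\beta$-Lipschitz, with $\beta>0$.
4. At every model, the mini-batch gradient has expected squared norm at most $g^2$.
5. Samples are drawn independently. For every $\boldsymbol w$, the error $\nabla l(\boldsymbol w;\xi)-\nabla f_v(\boldsymbol w)$ has mean zero and expected squared norm at most $\sigma^2$.

This is Assumption 1 of [1]. Item 4 is written there as $\mathbb E\|\nabla f_v(\boldsymbol w)\|^2\le g^2$ and attributed to [6], where it concerns stochastic gradients. If one only knows $\|\nabla f_v\|\le g_0$, then item 5 gives item 4 with $g^2=g_0^2+\sigma^2/b$.

**Proposition 1 (Convex).** *Let items 1–3 hold, and let $\boldsymbol w^*$ minimize $F$. Suppose that $\mathbb E F(\boldsymbol v^{(j)})-F(\boldsymbol w^*)\ge\epsilon>0$ for $1\le j\le J$, and put $\omega=\min_j 1/\mathbb E\|\boldsymbol v^{(j)}-\boldsymbol w^*\|^2$. Then*

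$$
\mathbb E F(\boldsymbol w^{(J)})-F(\boldsymbol w^*)\le
\frac{1}{J\omega\eta\tau\left(1-\frac{\beta\eta\tau}{2}\right)-\frac{\rho}{\epsilon^2}\sum_{j=1}^J\mathbb E[U_j]}
$$

*whenever the denominator is positive. The statement also holds for each realization, with all expectations removed.*

The proof is in Appendix A. Proposition 1 of [1] takes the expectation of $U_j$ but not of the other random quantities, so we prove both consistent readings. Its condition $\eta\le1/\beta$ is not needed.

### A. Multi-Level Collective Gradient Divergences

Write $\|X\|_{L^2}=(\mathbb E_j\|X\|^2)^{1/2}$. This is a norm, and $\mathbb E_j\|X\|\le\|X\|_{L^2}$.

**Theorem 1.** *Under items 3–5 of Assumption 1,*

$$
\|U_j\|_{L^2}\le\frac12\tau(\tau-1)\eta^2\beta g+\eta\tau\left(\frac{\sigma}{\sqrt{\tau n_jb}}+\Delta^{(j)}\right).\tag{5}
$$

*Proof.* Let $\boldsymbol e_t=\sum_v\alpha_v\nabla f_v(\boldsymbol w_{v,t})-\nabla F(\boldsymbol w^{(j-1)})$ be the gradient error of the group at step $t$. By (2)–(4),

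$$
\boldsymbol v^{(j)}-\boldsymbol w^{(j)}=\eta\sum_{t=0}^{\tau-1}\boldsymbol e_t+\eta\boldsymbol z,\qquad
\boldsymbol z=\sum_{t,v,i}\frac{\alpha_v}{b}\big(\nabla l(\boldsymbol w_{v,t};\xi_{v,t,i})-\nabla f_v(\boldsymbol w_{v,t})\big).\tag{6}
$$

We have $\|\boldsymbol e_0\|=\Delta^{(j)}$, and items 3 and 4 give

$$
\|\boldsymbol e_{t+1}-\boldsymbol e_t\|_{L^2}\le\sum_v\alpha_v\,\beta\,\|\eta\boldsymbol g_{v,t}\|_{L^2}\le\eta\beta g.\tag{7}
$$

List the draws in order of increasing $t$. By item 5, each summand of $\boldsymbol z$ has mean zero given the earlier draws. The summands are therefore orthogonal in $L^2$, and $\|\boldsymbol z\|_{L^2}^2\le\tau b\sum_v(\alpha_v\sigma/b)^2=\tau\sigma^2/(n_jb)$. The triangle inequality in (6) now gives

$$
\|U_j\|_{L^2}\le\eta\sum_{t=0}^{\tau-1}\big(\Delta^{(j)}+t\eta\beta g\big)+\eta\sigma\sqrt{\frac{\tau}{n_jb}},
$$

which is (5). ∎

**Corollary 1 (Theorem 1 of [1]).** *Under the same assumptions, (1) holds if the weights are equal and either $\eta\le1$ or $\beta\ge2$.*

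*Proof.* Here $n_j=|\Pi^{(j)}|$. If $\eta\le1$, each term on the right of (5) is at most the corresponding term of (1). If $\beta\ge2$, then $\|\nabla f_v\|\le g$ by Jensen's inequality, so $\|\boldsymbol e_{t+1}-\boldsymbol e_t\|\le2g\le\beta g$. Use this in place of (7). ∎

**Remark 1.** The conditions of Corollary 1 are already implicit in [1]. Its Appendix C substitutes $\alpha_v=1/|\Pi^{(j)}|$. Its Appendix D drops a factor $\eta$ from the displacement of a local model, which gives an upper bound when $\eta\le1$. Section V shows that (1) is false outside the range of the corollary.

**Remark 2.** The proof in [1] measures the sampling error at the broadcast model. It therefore needs virtual device models

$$
\hat{\boldsymbol w}_v=\boldsymbol w^{(j-1)}-\frac\eta b\sum_{t,i}\nabla l(\boldsymbol w^{(j-1)};\xi_{v,t,i}),
$$

a recursion for their distance from the real models, and a displacement bound inside that recursion. The recursion also applies $\beta$-smoothness to mini-batch losses, which Assumption 1 does not provide (Example 5). In (6), the sampling error is measured where the gradient is actually computed, and none of these steps arises.

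**Remark 3.** For equal weights, the part of (5) that depends on the schedule is $\eta\tau$ times the objective of [1], with $\sigma$ replaced by $\sigma/\sqrt\tau$. The scheduling algorithms of [1] thus apply to the sharper bound after this change of input.

### B. Non-Convex Loss

Since Theorem 1 already controls the second moment, the non-convex rate needs no further analysis of the local updates.

**Theorem 2 (Non-convex).** *Under items 3–5 of Assumption 1, if $\eta\tau\le1/\beta$, then*

$$
\frac{\eta\tau}{2}\sum_{j=0}^{J-1}\mathbb E\|\nabla F(\boldsymbol w^{(j)})\|^2\le F(\boldsymbol w^{(0)})-\mathbb EF(\boldsymbol w^{(J)})+\frac1{2\eta\tau}\sum_{j=1}^J\mathbb E[U_j^2].\tag{8}
$$

*Here $\mathbb E_j[U_j^2]$ is at most the square of the right side of (5). It also satisfies*

$$
\mathbb E_j[U_j^2]\le2\,\mathbb E_j\Big\|\sum_v\alpha_v(\boldsymbol w_{v,\tau}-\hat{\boldsymbol w}_v)\Big\|^2+2\eta^2\tau^2\left(\frac{\sigma}{\sqrt{\tau n_jb}}+\Delta^{(j)}\right)^2.\tag{9}
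$$

The proof is in Appendix B. The first inequality of [1, Theorem 2], with its left side read in expectation, follows from (8). It has the smaller coefficient $\frac{\eta\tau}2-\beta\eta^2\tau^2$ on the left, the larger coefficient $\frac1{2\eta\tau}+\beta$ on the right, and half the range of learning rates.

We include (9) only to recover the second inequality of that theorem. It is printed with $|\Pi^{(j)}|$ in place of $\tau n_j$ and without the factor $\eta^2\tau^2$, and we read its indices $j+1$ as $j$. It follows from (9) for equal weights and $\eta\tau\le1$. Example 1 shows that it can fail for every value $\eta\tau>1$.

## V. Sharpness and Counterexamples

All examples concern the first epoch and use $b=1$. Let $H$ be the Huber function on $\mathbb R$ with $H'(w)=\max\{-1,\min\{1,\beta w\}\}$. It is convex, $1$-Lipschitz and $\beta$-smooth.

### A. Learning Rate and Weights

**Example 1.** Take one device with the single sample loss $H$, and let $\tau=2$ and $w^{(0)}=1/\beta$. Then $g=1$ and $\sigma=\Delta^{(1)}=0$. The two local gradients are $1$ and $\max\{-1,1-\eta\beta\}$, so

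$$
U_1=\eta\min\{\eta\beta,2\}.
$$

This attains (5) when $\eta\beta\le2$. It exceeds the right side $\eta\beta$ of (1) whenever $\eta>1$ and $\beta<2$.

Now let $\eta\beta\le1/4$. Add an unscheduled device with loss $(1+\eta\beta)w$, and let $F$ be the average of the two losses. Then $\Delta^{(1)}=\eta\beta/2$, $|w_{v,2}-\hat w_v|=\eta^2\beta$ and $U_1=2\eta^2\beta$. So (9) is an equality, and its factor $\eta^2\tau^2$ cannot be omitted when $\eta\tau>1$.

**Example 2.** Fix any dataset sizes and double them, which preserves the weights. Let $\{\boldsymbol u_v\}$ be orthonormal. Give half the samples of device $v$ the loss $\sigma\langle\boldsymbol u_v,\boldsymbol w\rangle$, and give the other half its negative. Every $f_v$ vanishes, and for $\tau=1$ we have $U_1=\eta\sigma/\sqrt{n_1}$ for every draw. This attains (5), and it violates (1) whenever the weights are unequal.

### B. Interpretation of the Assumptions

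**Example 3.** The constant $g$ must bound stochastic gradients. Let $\beta=1/2$, $\eta=1$, $\tau=2$ and $w^{(0)}=2$. Schedule $N$ identical devices, each with the two sample losses $H(w)\pm5w$, so that $F=H$. After one step, each local model is $-4$ or $6$ with equal probability, so its next gradient has mean zero. Hence $\mathbb E w^{(1)}=1$ while $v^{(1)}=0$, and $\mathbb E[U_1]\ge1$. With the full-gradient bound $g=1$, the right side of (1) would be $\frac12+10/\sqrt N$, which is below $1$ for $N>400$.

**Example 4.** The schedule cannot depend freely on the current samples. Let $\tau=1$, and let each of three devices have the two sample losses $\pm\sigma w$. Two devices always draw the same sign. Scheduling those two gives $U_1=\eta\sigma$, whereas the right side of (1) is $\eta\sigma/\sqrt2$. Algorithm 3 of [1] uses statistics of the current batches. It fits Section III-B if these statistics are instead computed from the full datasets or from independent batches.

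**Example 5.** Lemma 3 of [1] asserts that $\mathbb E\|\boldsymbol w_{v,\tau}-\hat{\boldsymbol w}_v\|\le\frac12\tau(\tau-1)\eta\beta g$. Take one device with the two sample losses $\pm\sin w$. Its loss vanishes, so Assumption 1 holds with $g=\sigma=1$ and every $\beta>0$. For $w^{(0)}=0$, $\eta=1$ and $\tau=2$, the assertion reads $1-\cos1\le\beta$, which fails for small $\beta$. That lemma therefore needs an extra hypothesis, which Theorem 1 avoids.

## VI. Conclusion

The CGD bound follows from two observations: the gradient error of the scheduled group changes little in one local step, and the sampling errors are orthogonal. Working in $L^2$ gives a single bound that serves both the convex and the non-convex analysis. It is valid for all learning rates and weights, and it leads to the scheduling objective of [1] with a smaller sampling term.

## Appendix A: Proof of Proposition 1

As an average of the $f_v$, the function $F$ is convex, $\rho$-Lipschitz and $\beta$-smooth. We use one textbook fact [11, Theorem 2.1.5]: every convex $\beta$-smooth $F$ on $\mathbb R^d$ satisfies, for all $\boldsymbol x$ and $\boldsymbol y$,

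$$
F(\boldsymbol y)\ge F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac1{2\beta}\|\nabla F(\boldsymbol y)-\nabla F(\boldsymbol x)\|^2.\tag{10}
$$

Put $\gamma=\eta\tau$ and $\kappa=\gamma-\beta\gamma^2/2$. Then $\kappa\le1/(2\beta)$, and $\kappa>0$ because the denominator in the proposition is positive. Let $\phi_j=\mathbb EF(\boldsymbol w^{(j)})-F(\boldsymbol w^*)$. We may assume $\phi_J>0$.

Fix $j\in\{1,\dots,J\}$ and write

$$
a=\mathbb EF(\boldsymbol v^{(j)})-F(\boldsymbol w^*)\ge\epsilon,\quad \boldsymbol p=\nabla F(\boldsymbol v^{(j)}),\quad \boldsymbol r=\nabla F(\boldsymbol w^{(j-1)})-\boldsymbol p,\quad q=\mathbb E\|\boldsymbol p\|^2.
$$

We apply (10) twice with $\boldsymbol x=\boldsymbol v^{(j)}$. For $\boldsymbol y=\boldsymbol w^{(j-1)}$, it gives

$$
F(\boldsymbol w^{(j-1)})-F(\boldsymbol v^{(j)})\ge\gamma\langle\boldsymbol p,\boldsymbol p+\boldsymbol r\rangle+\frac{\|\boldsymbol r\|^2}{2\beta}=\kappa\|\boldsymbol p\|^2+\frac{\|\boldsymbol r+\beta\gamma\boldsymbol p\|^2}{2\beta},
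$$

so $\phi_{j-1}\ge a+\kappa q>0$. For $\boldsymbol y=\boldsymbol w^*$, together with the Cauchy–Schwarz inequality, it gives

$$
a+\frac q{2\beta}\le\mathbb E\langle\boldsymbol p,\boldsymbol v^{(j)}-\boldsymbol w^*\rangle\le\sqrt{q/\omega}.
$$

Squaring yields $a(a+\kappa q)\le a^2+aq/\beta\le q/\omega$. Hence

$$
\frac1a-\frac1{\phi_{j-1}}\ge\frac{\kappa q}{a(a+\kappa q)}\ge\kappa\omega.
$$

The Lipschitz property gives $\phi_j\le a+\rho\,\mathbb E[U_j]$, and so

$$
\frac1{\phi_j}\ge\frac1a-\frac{\rho\,\mathbb E[U_j]}{a^2}\ge\frac1{\phi_{j-1}}+\kappa\omega-\frac{\rho\,\mathbb E[U_j]}{\epsilon^2}.
$$

Sum over $j$, discard $1/\phi_0>0$, and take reciprocals. The argument uses only (4), and not the way the sequence $\boldsymbol w^{(j)}$ is generated. It therefore also applies to any single realization. ∎

## Appendix B: Proof of Theorem 2

Put $\gamma=\eta\tau\le1/\beta$ and $\boldsymbol s=\boldsymbol w^{(j)}-\boldsymbol w^{(j-1)}$. By (4), $U_j=\|\boldsymbol s+\gamma\nabla F(\boldsymbol w^{(j-1)})\|$. Since $F$ is $(1/\gamma)$-smooth,

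$$
F(\boldsymbol w^{(j)})-F(\boldsymbol w^{(j-1)})\le\langle\nabla F(\boldsymbol w^{(j-1)}),\boldsymbol s\rangle+\frac{\|\boldsymbol s\|^2}{2\gamma}=\frac{U_j^2}{2\gamma}-\frac\gamma2\|\nabla F(\boldsymbol w^{(j-1)})\|^2.
$$

Summing over $j$ and taking expectations gives (8).

For (9), run the proof of Theorem 1 with every gradient evaluated at $\boldsymbol w^{(j-1)}$. The aggregate becomes $\sum_v\alpha_v\hat{\boldsymbol w}_v$, and $\boldsymbol e_t=\boldsymbol e_0$ for all $t$. Thus

$$
\Big\|\sum_v\alpha_v\hat{\boldsymbol w}_v-\boldsymbol v^{(j)}\Big\|_{L^2}\le\gamma\left(\frac{\sigma}{\sqrt{\tau n_jb}}+\Delta^{(j)}\right).
$$

Split $\boldsymbol w^{(j)}-\boldsymbol v^{(j)}$ at $\sum_v\alpha_v\hat{\boldsymbol w}_v$ and use $\|\boldsymbol x+\boldsymbol y\|^2\le2\|\boldsymbol x\|^2+2\|\boldsymbol y\|^2$. ∎
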